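# Optimal Bounds for Set Tolerances in Terms of Single Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set tolerance of $k$ elements of a combinatorial minimization problem is the largest total cost change that can be spread over them while a given solution stays optimal. For sum and product cost functions, Jäger and Turkensteen placed it between the maximum and the sum of the single tolerances. We strengthen this theorem by means of the *exchange number* $\rho$, the largest number of the $k$ elements in which the given solution differs from an adjacent one. For both types of cost function, and for upper and lower tolerances, we give the best possible bounds in terms of $\rho$ and the single tolerances. For sum cost functions we determine, for every fixed family of feasible solutions, the worst-case ratio of the sum of the single tolerances to the set tolerance. We also give exact formulas for matroids and for the assignment problem with sum costs. Finally, we show that set upper tolerances for product cost functions are NP-hard to approximate within $k^{1-\varepsilon}$. With $q$ solver calls, $k^2\le q\le 2^k$, their best approximation ratio is $\Theta(k/\log q)$.

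*Keywords:* Sensitivity analysis, Combinatorial optimization, Set tolerance, Matroid, Computational complexity

## 1. Introduction

Tolerances are a basic tool in the sensitivity analysis of combinatorial minimization problems. The *single upper tolerance* of an element of an optimal solution tells how far its cost may rise before that solution stops being optimal. The *single lower tolerance* does the same for a falling cost outside the solution. Their general theory is due to Goldengorin, Jäger and Molitor [7]. They have been studied for the Minimum Spanning Tree Problem (MSTP) [16], the Traveling Salesman Problem (TSP) [14], and the Linear Assignment Problem (LAP) [17].

Jäger and Turkensteen [11] passed from one element to a set of $k$ elements with single tolerances $t_1\ge\dots\ge t_k$. For sum and product cost functions, their central result is that the *set tolerance* lies between $t_1$ and $t_1+\dots+t_k$. These bounds can differ by a factor of $k$. They asked whether single tolerances suffice to compute set tolerances, how hard the computation is, whether the bounds are sharp for specific problems, and how a cost change can be distributed over the set.

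Later they introduced reverse set tolerances [12], which we do not treat, and extended the definitions to arbitrary sets [13]. The closest recent work is that of Jäger and Panasenko [10]. For sum cost functions it gives linear programs for set tolerances, formulas for $k=2,3$, and further upper bounds on set lower tolerances. For the MSTP it gives an exact formula for set lower tolerances and a lower bound on set upper tolerances. Also related is the 100% rule of linear programming [2] (see also [5]), which allows changes $\alpha_i\ge0$ with $\sum_i\alpha_i/t_i\le1$. It never certifies a total change above $t_1$.

Our purpose is to find out exactly how much the single tolerances say about the set tolerance. We measure this by the exchange number $\rho\in\{1,\dots,k\}$, defined in Section 2.3. The results are as follows, where all single tolerances are assumed finite.

- The lower bound $t_1$ can be replaced by the entries of the table below, where $B_\rho(t)$ is given by an explicit recursion. For positive single tolerances, every value above the entry and up to $\sum_i t_i$ occurs. Hence no better bounds in terms of $\rho$ and $t_1,\dots,t_k$ exist (Theorems 2–5).

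| Cost function | Set upper tolerance | Set lower tolerance |
|---|---|---|
| sum | $B_\rho(t)\ge t_1+\frac1\rho\sum_{i>\rho}t_i$ | $B_\rho(t)$ |
| product | $\sum_i t_i$ if $\rho=1$, and $t_1$ otherwise | $\max\{t_1,\frac1\rho\sum_i t_i\}$ |

- For sum cost functions and any fixed family of feasible solutions, the worst-case ratio of $\sum_i t_i$ to the set tolerance equals the exchange number of the family. If all solutions have the same size, this ratio is 1 exactly for matroids (Theorem 6, Corollary 1).
- For the MSTP and all other matroids, we give an exact formula for the extended set upper tolerance of [13] (Theorem 7). For the LAP with sum costs, every set tolerance is the value of one assignment problem of order $k$ (Theorem 8).
- For product cost functions, no polynomial-time algorithm approximates set upper tolerances within $k^{1-\varepsilon}$, unless P = NP. We also determine the trade-off between accuracy and solver calls up to constant factors (Theorems 10, 11). The other three cases of the table are convex problems (Theorem 9).

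Section 2 fixes the notation and Section 3 gives a motivating example. Sections 4 and 5 treat set upper and set lower tolerances. Section 6 deals with specific problems and Section 7 with computation. Section 8 concludes.

## 2. Notations and Definitions

### 2.1. Combinatorial Minimization Problems

An instance $\mathcal P=(\mathcal E,D,c,f_c)$ consists of a finite ground set $\mathcal E$, a nonempty family $D$ of nonempty *feasible solutions* $S\subseteq\mathcal E$, costs $c:\mathcal E\to\mathbb R$, and a cost function $f_c$ to be minimized over $D$. The cost function is of *type* $\sum$, $\prod$ or MAX if $f_c(S)$ is the sum, product or maximum of the costs in $S$. For type $\prod$ all costs are positive. We write $[k]=\{1,\dots,k\}$ and $x(F)=\sum_{i\in F}x_i$.

### 2.2. Single and Set Tolerances

Fix an optimal solution $S^\star$ and a set $E=\{e_1,\dots,e_k\}$ with $k\ge1$.

- In the *upper case*, $E\subseteq S^\star$ and each $c(e_i)$ is raised by $\alpha_i\ge0$.
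- In the *lower case*, $E\cap S^\star=\emptyset$ and each $c(e_i)$ is lowered by $\alpha_i\ge0$, where $\alpha_i<c(e_i)$ for type $\prod$.

The vector $\alpha$ is *safe* if $S^\star$ is still optimal after the change. The supremum of $\alpha([k])$ over all safe vectors is the *set upper tolerance* $u_{\mathcal P}(E)$ or the *set lower tolerance* $l_{\mathcal P}(E)$, respectively. It does not depend on the choice of $S^\star$ [11]. We write $t(E)$ in statements that cover both cases. The single tolerances are $t_i=t(\{e_i\})$, and the elements are numbered so that $t_1\ge\dots\ge t_k$.

**Theorem 1** ([11, Theorems 9 and 17]).

**a)** *For types $\sum$ and $\prod$, $t_1\le t(E)\le\sum_i t_i$.*

**b)** *For type MAX, $u_{\mathcal P}(E)\ge\sum_i t_i$ in the upper case and $l_{\mathcal P}(E)=\sum_i t_i$ in the lower case.*

From now on the type is $\sum$ or $\prod$, unless stated otherwise. For $S\in D$ let $F(S)=\{i: e_i\in S\,\triangle\,S^\star\}$. We assume the following throughout.

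**Condition 1.** *Every $i\in[k]$ belongs to $F(S)$ for some $S\in D$.*

An element violating this condition can be treated separately. It contributes $c(e_i)$ to the set tolerance in the lower case of type $\prod$, and $+\infty$ otherwise.

Define the *gap* $g(S)\ge0$ and increasing functions $\varphi_i$ as follows:

| Case | $g(S)$ | $\varphi_i(x)$ |
|---|---|---|
| type $\sum$ | $f_c(S)-f_c(S^\star)$ | $x$ |
| type $\prod$, upper | $\ln (f_c(S)/f_c(S^\star))$ | $c(e_i)(\exp(x)-1)$ |
| type $\prod$, lower | $\ln (f_c(S)/f_c(S^\star))$ | $c(e_i)(1-\exp(-x))$ |

Write $\alpha_i=\varphi_i(x_i)$ with $x_i\ge0$. The change lowers the gap of $S$ by exactly $x(F(S))$. Hence

$$\alpha\text{ is safe}\iff x(F(S))\le g(S)\ \text{ for all }S\in D.\tag{1}$$

Thus the supremum defining $t(E)$ is attained, and decreasing the entries of a safe vector keeps it safe. Moreover,

$$t_i=\varphi_i(d_i),\qquad\text{where } d_i:=\min\{g(S): i\in F(S)\}.\tag{2}$$

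### 2.3. The Exchange Number

Two distinct feasible solutions are *adjacent* if, for some weights $w:\mathcal E\to\mathbb R$, they are the only two minimizers of $w(S)=\sum_{e\in S}w(e)$ over $D$. Equivalently, they span an edge of the convex hull of the incidence vectors of $D$. Define the *exchange numbers*

$$\rho(E):=\max\{|F(S)|: S\text{ is adjacent to }S^\star\},$$
$$\rho(D):=\max\{|S\setminus S'|: S,S'\in D\text{ are adjacent}\}.$$

A vertex of a polytope minimizes a linear function if and only if no adjacent vertex is better. So it suffices to check (1) for the solutions adjacent to $S^\star$. Together with Condition 1, this gives $1\le\rho(E)\le\min\{k,\rho(D)\}$.

Our bounds only need an upper estimate of $\rho(E)$, which is often evident. For example, $\rho(E)=1$ for the MSTP. In the lower case, $\rho(E)\le r$ for the LAP if $E$ lies in $r$ rows, and $\rho(E)\le2r$ for the TSP if $r$ vertices cover the edges of $E$.

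**Lemma 1.** *Let $\rho(E)\le\rho$, and let $x\ge0$ satisfy $x(F)\le\max_{i\in F}d_i$ for all $F\subseteq[k]$ with $1\le|F|\le\rho$. Then $(\varphi_i(x_i))_i$ is safe.*

**Proof:** Let $S$ be adjacent to $S^\star$. Then $|F(S)|\le\rho$, and $g(S)\ge d_i$ for all $i\in F(S)$ by (2). Hence $x(F(S))\le g(S)$. □

The next lemma supplies the instances for our optimality statements.

**Lemma 2.** *Fix a type and a case, integers $1\le\rho\le k$, admissible costs $c(e_i)$, and numbers $d_i>0$. There are instances $\mathcal P_\lambda$, $\lambda\in[0,1]$, with $\rho(E)=\rho$ and $t_i=\varphi_i(d_i)$, such that:*

**a)** *In $\mathcal P_0$, the safe vectors are exactly those given by Lemma 1.*

**b)** *The set tolerance takes every value between its value in $\mathcal P_0$ and $\sum_i t_i$.*

**Proof:** Introduce a new element $z_F$ for each $F\subseteq[k]$ with $|F|\le\rho$. Put $A=E$ in the upper case and $A=\emptyset$ in the lower case. The feasible solutions are

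$$S_F=(A\,\triangle\,\{e_i:i\in F\})\cup\{z_F\},\qquad S^\star=S_\emptyset .$$

Then $F(S_F)=F$. Each $S_F\neq S^\star$ is adjacent to $S^\star$: give weight 1 to all new elements except $z_F$ and $z_\emptyset$, and weight 0 to everything else. Hence $\rho(E)=\rho$.

As $z_F$ occurs only in $S_F$, we can choose its cost, for $F\ne\emptyset$, so that the gap of $S_F$ is

$$g_\lambda(F)=(1-\lambda)\max_{i\in F}d_i+\lambda\, d(F).$$

Now (2) gives $t_i=\varphi_i(d_i)$, and (1) gives a). For $\lambda=1$ the vector $x=d$ satisfies (1), so $t(E)=\sum_i t_i$.

Since $d(F)\le k\,g_\mu(F)$, we have $g_\lambda(F)\le(1+k|\lambda-\mu|)\,g_\mu(F)$ for all $\lambda,\mu\in[0,1]$. So if $x$ satisfies (1) for $\lambda$, then $x/(1+k|\lambda-\mu|)$ satisfies it for $\mu$. All these vectors lie in the box $\prod_i[0,d_i]$, on which $\sum_i\varphi_i(x_i)$ is uniformly continuous. Thus $t(E)$ is continuous in $\lambda$, and b) follows. □

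## 3. Motivating Example

**Example 1.** Suppose that six edges at one vertex of a TSP instance lie outside an optimal tour and have single lower tolerances $14,12,10,2,2,2$. Theorem 1 gives $14\le l_{\mathcal P}(E)\le42$.

A tour contains at most two of these edges, so Lemma 1 applies with $\rho=2$. It shows that the reductions $(8,6,6,1,1,1)$ are safe. Hence $l_{\mathcal P}(E)\ge23$, and no further TSP instance had to be solved.

The next two sections show how to find this vector. They also show that 23 is the best bound that follows from the single tolerances and $\rho(E)\le2$.

## 4. Set Upper Tolerances

We first optimize over the vectors of Lemma 1. Let $t_1\ge\dots\ge t_k\ge0$ and $1\le\rho\le k$. Put $\beta_j=0$ for $j>k$, and for $j=k,k-1,\dots,1$ define

$$\beta_j:=\min_{\max\{1,\,j-\rho+1\}\le i\le j}\ \frac{t_i-\sum_{h=j+1}^{i+\rho-1}\beta_h}{j-i+1},\qquad B_\rho(t):=\sum_{j=1}^k\beta_j.\tag{3}$$

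With suffix sums, this takes $O(k\rho)$ arithmetic operations. In Example 1 it yields $\beta=(8,6,6,1,1,1)$.

**Lemma 3.** *Let $Q$ be the set of all $x\in\mathbb R^k_{\ge0}$ with $x(F)\le\max_{i\in F}t_i$ whenever $1\le|F|\le\rho$. Then:*

**a)** *$\beta=(\beta_1,\dots,\beta_k)\in Q$.*

**b)** *$x([k])\le B_\rho(t)$ for all $x\in Q$.*

**c)** *$t_1+\frac1\rho\sum_{i>\rho}t_i\ \le\ B_\rho(t)\ \le\ t_1+t_{\rho+1}+t_{2\rho+1}+\cdots$.*

**Proof:**

**a)** Clearly $\beta_k\ge0$. We show that $\beta_{j-1}\ge\beta_j$ for $2\le j\le k$. By (3), this means that

$$(j-i)\beta_j+\sum_{h=j}^{i+\rho-1}\beta_h\le t_i\qquad\text{for }\max\{1,j-\rho\}\le i\le j-1.$$

*Case 1: $i\ge j-\rho+1$.* The left side equals $(j-i+1)\beta_j+\sum_{h=j+1}^{i+\rho-1}\beta_h$. This is at most $t_i$ by the definition of $\beta_j$.

*Case 2: $i=j-\rho$.* The left side equals $\rho\beta_j$. Using the index $i+1$ in the definition of $\beta_j$, we get $\rho\beta_j\le t_{i+1}\le t_i$.

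So $\beta$ is nonnegative and nonincreasing. The choice $i=j$ in (3) gives $\beta_j+\dots+\beta_{j+\rho-1}\le t_j$. Therefore $\beta(F)\le t_j$ for every $F$ with smallest element $j$ and $|F|\le\rho$.

**b)** Suppose that $i<j$ and $x_i<x_j$, and swap these two entries. The value $x(F)$ can grow only if $i\in F$ and $j\notin F$. Its new value is then the old value of $F'=(F\setminus\{i\})\cup\{j\}$, and $\max_{h\in F'}t_h\le\max_{h\in F}t_h$. So the swap keeps $x$ in $Q$, and we may assume that $x$ is nonincreasing.

Put $x_j=0$ for $j>k$, and let $\sigma_j=\sum_{h\ge j}x_h$ and $\tau_j=\sum_{h\ge j}\beta_h$. We prove $\sigma_j\le\tau_j$ by downward induction on $j$. For $j>k$ both sides vanish. For $j\le k$, let $i$ attain the minimum in (3) and put $m=j-i$. Then

$$(m+1)\tau_j=t_i+m\tau_{j+1}+\tau_{i+\rho}.$$

As $x$ is nonincreasing and lies in $Q$,

$$(m+1)x_j+\sigma_{j+1}-\sigma_{i+\rho}\ \le\ x_i+\dots+x_{i+\rho-1}\ \le\ t_i .$$

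Substituting $x_j=\sigma_j-\sigma_{j+1}$ gives

$$(m+1)\sigma_j\le t_i+m\sigma_{j+1}+\sigma_{i+\rho}.$$

Since $i+\rho>j$, the induction hypothesis yields $\sigma_j\le\tau_j$. The case $j=1$ is the claim.

**c)** For the right inequality, split $[k]$ into consecutive blocks of length $\rho$ and use a). For the left one, put $x_i=t_i/\rho$ for $i\ge2$ and $x_1=t_1-\frac1\rho\sum_{i=2}^{\rho}t_i\ge0$. Let $1\le|F|\le\rho$. If $1\notin F$, then $x(F)\le\max_{i\in F}t_i$. If $1\in F$, then $x(F)\le x_1+\dots+x_\rho=t_1$. Thus $x\in Q$, and b) applies. □

In particular, $B_1(t)=\sum_i t_i$ and $B_k(t)=t_1$. These are the two bounds of Theorem 1a).

**Theorem 2.** *Let $E\subseteq S^\star$, and let $\rho$ be an integer with $\rho(E)\le\rho\le k$.*

**a)** *For type $\sum$, the vector $\beta$ of (3) is safe, and*
$$u_{\mathcal P}(E)\ \ge\ B_\rho(t)\ \ge\ t_1+\frac1\rho\sum_{i>\rho}t_i\ \ge\ \frac1\rho\sum_{i=1}^k t_i .$$

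**b)** *For type $\prod$,*
$$u_{\mathcal P}(E)\ \ge\ \sum_{i=1}^k c(e_i)\left(\Big(1+\frac{t_i}{c(e_i)}\Big)^{1/\rho}-1\right).$$
*In particular, $u_{\mathcal P}(E)=\sum_i t_i$ if $\rho=1$.*

**Proof:** In a) we have $d_i=t_i$, so Lemmas 1 and 3 apply. For b), apply Lemma 1 to $x_i=d_i/\rho$ and use $\exp(d_i)=1+t_i/c(e_i)$. The last statement then follows from Theorem 1a). □

The next theorem shows that part a) cannot be improved. It also shows that, for $\rho\ge2$, any improvement on $t_1$ for type $\prod$ needs additional data, such as the costs used in part b).

**Theorem 3.** *Let $1\le\rho\le k$ and $t_1\ge\dots\ge t_k>0$. Consider all instances and sets $E\subseteq S^\star$ with these single upper tolerances and with $\rho(E)=\rho$.*

**a)** *For type $\sum$, the values of $u_{\mathcal P}(E)$ form exactly the interval $[B_\rho(t),\sum_i t_i]$.*

**b)** *For type $\prod$ and $\rho\ge2$, they form exactly the interval $[t_1,\sum_i t_i]$.*

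**Proof:** No other values occur, by Theorems 1 and 2. By Lemma 2b), it remains to attain the left endpoints in $\mathcal P_0$.

**a)** Take $d_i=t_i$. By Lemmas 2a) and 3, the set tolerance in $\mathcal P_0$ is $B_\rho(t)$.

**b)** Take $c(e_i)=t_i/(k^2-1)$ and $d_i=\ln k^2$, so that $\varphi_i(d_i)=t_i$. For a safe vector put $y_i=\exp(x_i)\ge1$. Since $\rho\ge2$, we have $y_iy_j\le k^2$ for $i\ne j$. The total change is

$$\sum_i \frac{t_i(y_i-1)}{k^2-1}\ \le\ \frac{t_1}{k^2-1}\sum_i(y_i-1).$$

So it suffices to prove $\sum_i(y_i-1)\le k^2-1$. Let $y=\max_i y_i\le k^2$.

*Case 1: $y\le k$.* The sum is at most $k(k-1)$.

*Case 2: $y>k$.* Each of the other $k-1$ terms is at most $(k^2-y)/y\le(k^2-y)/k$. So the sum is at most $(y-1)+(k^2-y)=k^2-1$. □

For completeness we record an elementary formula for the third type. The computation in [11, Example 9] is an instance of it.

**Remark 1.** *For type MAX, $u_{\mathcal P}(E)=kT-\sum_i c(e_i)$, where $T$ is the least cost of a feasible solution disjoint from $E$, and $T=+\infty$ if there is none.*

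**Proof:** If a cost in $E$ is raised above $T$, then $S^\star$ is beaten. Conversely, raise all costs in $E$ to a finite value $T'$ with $f_c(S^\star)\le T'\le T$. Then $S^\star$ costs $T'$, and every feasible solution costs at least $T'$. □

## 5. Set Lower Tolerances

For type $\sum$ the lower case behaves like the upper case. For type $\prod$ it does not, because the functions $\varphi_i$ are now concave. Put

$$M_\rho(t):=\max\Big\{t_1,\ \frac1\rho\sum_{i=1}^k t_i\Big\}.$$

**Theorem 4.** *Let $E\cap S^\star=\emptyset$, and let $\rho$ be an integer with $\rho(E)\le\rho\le k$.*

**a)** *For type $\sum$, the vector $\beta$ of (3) is safe, and $l_{\mathcal P}(E)\ge B_\rho(t)$.*

**b)** *For type $\prod$, the vector $(t_i/\rho)_i$ is safe, and $l_{\mathcal P}(E)\ge M_\rho(t)$.*

**Proof:** Part a) follows from Lemmas 1 and 3. For b), Lemma 1 shows that $(\varphi_i(d_i/\rho))_i$ is safe. By concavity and $\varphi_i(0)=0$, we have $\varphi_i(d_i/\rho)\ge t_i/\rho$. The bound $t_1$ comes from Theorem 1a). □

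**Theorem 5.** *Let $1\le\rho\le k$ and $t_1\ge\dots\ge t_k>0$. Consider all instances and sets $E\subseteq\mathcal E\setminus S^\star$ with these single lower tolerances and with $\rho(E)=\rho$.*

**a)** *For type $\sum$, the values of $l_{\mathcal P}(E)$ form exactly the interval $[B_\rho(t),\sum_i t_i]$.*

**b)** *For type $\prod$, their infimum is $M_\rho(t)$, and every value in $(M_\rho(t),\sum_i t_i]$ occurs.*

**Proof:** Part a) is proved like Theorem 3a).

For b), let $0<\eta<1$. Apply Lemma 2 with $c(e_i)=t_i/\eta$ and $d_i=d:=-\ln(1-\eta)$, so that $\varphi_i(d)=t_i$.

The vector $(t_i/M_\rho(t))_i$ lies in $[0,1]^k$ and has coordinate sum at most $\rho$. It is therefore a convex combination of incidence vectors of sets of size at most $\rho$. In $\mathcal P_0$, a safe vector satisfies $x(F)\le d$ for each such set $F$. Thus $\sum_i t_ix_i\le M_\rho(t)\,d$.

As $\varphi_i(x_i)\le c(e_i)x_i$, the set tolerance in $\mathcal P_0$ is at most $M_\rho(t)\,d/\eta$. This tends to $M_\rho(t)$ as $\eta\to0$. Theorem 4b) and Lemma 2b) complete the proof. □

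## 6. Set Tolerances of Specific Problems

Theorems 3 and 5 use specially constructed families $D$. We now show that the factor $\rho(D)$ is the correct one for every single family.

**Theorem 6.** *Fix a family $D$ with $|D|\ge2$, a type and a case. Let $\kappa$ be the supremum of $\sum_i t_i\,/\,t(E)$ over all costs, optimal solutions and sets $E$ with $t(E)>0$.*

**a)** *For type $\sum$, and in the lower case of type $\prod$, $\kappa=\rho(D)$.*

**b)** *In the upper case of type $\prod$, $\kappa\ge\rho(D)$.*

**Proof:** Theorems 2a) and 4 give $\kappa\le\rho(D)$ in a). It remains to prove $\kappa\ge\rho(D)$ in all cases.

Choose adjacent solutions $S^\star,S'$ such that $E$ has $k=\rho(D)$ elements, where $E=S^\star\setminus S'$ in the upper case and $E=S'\setminus S^\star$ in the lower case. Then $F(S')=[k]$. Take weights whose only minimizers are $S^\star$ and $S'$, and multiply them by a large constant. Then lower (upper case) or raise (lower case) the weight of $e_1$ by 1. The resulting weights $w$ satisfy

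$$w(S')=w(S^\star)+1,\qquad w(S)\ge w(S^\star)+1\quad\text{for all }S\ne S^\star.$$

*Case 1: Type $\sum$.* Put $c=w$. Then all $t_i=1$, and (1) for $S'$ gives $t(E)\le1$. The ratio is therefore $k$.

*Case 2: Type $\prod$.* Put $c=\exp(\eta w)$ with $\eta>0$. Then all $d_i=\eta$, and (1) for $S'$ gives $x([k])\le\eta$. As $\eta\to0$, we have $\varphi_i(x)=(1+O(\eta))x$ uniformly on $[0,\eta]$. So the ratio tends to $k$. □

**Corollary 1.** *Fix $D$ with $|D|\ge2$, the type $\sum$ or $\prod$, and a case. Then the following statements are equivalent:*

**a)** *$t(E)=\sum_i t_i$ for all costs and all sets $E$.*

**b)** *$\rho(D)=1$.*

*If all feasible solutions have the same size, they are also equivalent to:*

**c)** *$D$ is the set of bases of a matroid.*

**Proof:** Theorem 6 gives a) ⇒ b), and Theorems 1, 2 and 4 give b) ⇒ a). By Gelfand, Goresky, MacPherson and Serganova [6], a family of sets of equal size is the set of bases of a matroid if and only if adjacent members differ by one exchange. □

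The implication c) ⇒ a) also follows from the classical exchange criterion for optimal bases [14, 16], and the lower case for the MSTP is treated in [10]. The corollary shows that no other problem with solutions of equal size behaves in this way.

The *extended* set upper tolerance $u'_{\mathcal P}(E)$ of [13] is defined for every $E\subseteq\mathcal E$. It is the supremum of the total increase on $E$ over those vectors that keep all optimal solutions optimal at the same time. Here the sum of the single tolerances need not be an upper bound [13]. For matroids we can nevertheless give an exact formula.

Fix an optimal basis $B$. Define a digraph $H$ on $\mathcal E$ with an arc $e\to f$ whenever $e\in B$, $f\notin B$ and $B-e+f$ is a basis. Add the reverse arc if also $c(e)=c(f)$. Let $m(e)$ be the least cost of an element outside $E$ that is reachable from $e$ by a possibly empty path, and $+\infty$ if there is none.

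**Theorem 7.** *Let $D$ be the set of bases of a matroid, and let the type be $\sum$ or $\prod$. Then for every $E\subseteq\mathcal E$,*
$$u'_{\mathcal P}(E)=\sum_{e\in E}\big(m(e)-c(e)\big).$$

**Proof:** We claim that all $c$-optimal bases are optimal for new costs $c'$ if and only if $c'$ is nondecreasing along every arc of $H$. Taking logarithms, we may assume type $\sum$ for this claim.

"⇒" Optimality of $B$ gives the condition for the forward arcs. If $c(e)=c(f)$, then $B-e+f$ is optimal as well, so $c'(e)=c'(f)$.

"⇐" For each basis $B'$ there is a bijection $\psi:B\setminus B'\to B'\setminus B$ such that every $B-e+\psi(e)$ is a basis [3]. Hence $c'(B')\ge c'(B)$. If $B'$ is $c$-optimal, then the nonnegative numbers $c(\psi(e))-c(e)$ sum to zero. So all the reverse arcs $\psi(e)\to e$ are present, and $c'(B')=c'(B)$.

By the claim, any admissible $c'$ satisfies $c'(e)\le m(e)$, because $c'=c$ outside $E$. Conversely, $c$ is nondecreasing along arcs, so $m\ge c$, with equality outside $E$. The function $m$ is also nondecreasing along arcs. Thus $c'=\min\{m,K\}$ is admissible for every constant $K\ge\max c$. Letting $K\to\infty$ proves the formula. □

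For the LAP of order $n\ge2$ we have $\rho(D)=n$. Indeed, the identity and a cyclic shift are the only assignments in their union, so they are adjacent. By Theorem 6, the ratio of the sum of the single tolerances to the set tolerance can thus be as large as $n$. However, the single tolerances are the diagonal of a matrix that determines the set tolerance exactly. The proof uses negative cycles and duality, as is usual in inverse network optimization [1].

Renumber the columns so that $S^\star=\{(i,i):i\in[n]\}$. The *residual digraph* has nodes $r_1,\dots,r_n,s_1,\dots,s_n$ and one arc for each element $e=(i,j)$:

- If $i\ne j$, it runs from $r_i$ to $s_j$ and has length $w(e)=c(e)$.
- If $i=j$, it runs from $s_i$ to $r_i$ and has length $w(e)=-c(e)$.

This digraph is strongly connected, and $S^\star$ is optimal if and only if it has no negative cycle. For $e,f\in E$ put

$$W(e,f):=w(e)+\operatorname{dist}(\operatorname{head}(e),\operatorname{tail}(f)).$$

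**Theorem 8.** *For the LAP of order $n\ge2$ with type $\sum$, in the upper and in the lower case,*
$$t(E)=\min_{\pi}\sum_{e\in E}W(e,\pi(e)),$$
*where $\pi$ ranges over the permutations of $E$. The value and an optimal safe vector can be computed with $O(n^3+k^3)$ arithmetic operations.*

**Proof:** In both cases, the change $\alpha_e$ shortens the arc $e$ by $\alpha_e$.

"≤" Let $\alpha$ be safe. A cycle $(f_1,\dots,f_m)$ of $\pi$ yields a closed walk through the arcs $f_1,\dots,f_m$ of length $\sum_hW(f_h,f_{h+1})$, with indices modulo $m$. The change shortens this walk by at least $\sum_h\alpha_{f_h}$ and leaves its length nonnegative. Summing over the cycles of $\pi$ gives the inequality.

"≥" Let $\pi$ attain the minimum. By assignment duality there are numbers $y_e,z_f$ with $y_e+z_f\le W(e,f)$, and with equality for $f=\pi(e)$. Put $\alpha_e=y_e+z_e$. Then $\sum_e\alpha_e$ equals the minimum.

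For $f\in E$, let $e=\pi^{-1}(f)$ and $e'=\pi(f)$. The triangle inequality for distances gives

$$\alpha_f+y_e+z_{e'}=W(e,f)+W(f,e')\ge W(e,e')\ge y_e+z_{e'} .$$

Hence $\alpha_f\ge0$. A directed cycle whose arcs in $E$ are $f_1,\dots,f_m$, in this order, has length at least $\sum_hW(f_h,f_{h+1})\ge\sum_h\alpha_{f_h}$. So the change creates no negative cycle, and $\alpha$ is safe.

The operation count is that of the Floyd–Warshall algorithm followed by the Hungarian method. □

**Example 2.** The LAP instance of [11, Example 1] has the rows $(0,4,5)$, $(7,0,6)$, $(8,9,0)$. The sets $\{(1,1),(3,3)\}$ and $\{(1,2),(3,2)\}$ give

$$W=\begin{pmatrix}11&5\\8&13\end{pmatrix}\qquad\text{and}\qquad W=\begin{pmatrix}11&10\\16&15\end{pmatrix}.$$

Their set tolerances are therefore 13 and 26, as found by inspection in [11].

## 7. Computation of Set Tolerances

In this section an algorithm is given $\mathcal E$, $c$, $S^\star$, $E$ and the single tolerances. A *solver call* returns an optimal solution for costs chosen by the algorithm. When we count solver calls, $D$ is accessible only in this way and all other computation is free. A *$\gamma$-approximation* is a number in $[t(E)/\gamma,\,t(E)]$. Theorem 1a) gives a $k$-approximation without any call.

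Three of the four cases are convex, and standard methods apply. We include them for comparison; see [1, 4] for related uses of a solver.

**Theorem 9.**

**a)** *For type $\sum$, and in the lower case of type $\prod$, a safe vector with total at least $(1-\varepsilon)t(E)$ can be found with $O(k\log(k/\varepsilon))$ solver calls, for every $0<\varepsilon\le1/2$.*

**b)** *For type $\sum$ with rational costs, $t(E)$ can be computed exactly in polynomial time, provided that the solver runs in polynomial time for all changed costs.*

**Proof:**

**a)** Discard the elements with $t_i=0$. By (1), the set $K$ of safe vectors is defined by inequalities that are convex and differentiable in $\alpha$ on the box $C=\prod_i[0,t_i]\supseteq K$. It contains the origin and the $k$ corners of $C$ on the axes. So $\operatorname{vol}K\ge\operatorname{vol}C/k!$.

We use the center-of-gravity method, starting with $C$. Call the solver at the centroid of the current body. If the centroid is safe, record it and keep the points whose total is at least as large. Otherwise the returned solution gives a violated inequality, and its gradient defines a halfspace through the centroid that contains $K$. Keep that halfspace.

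A halfspace through the centroid of a convex body contains at most a fraction $1-\exp(-1)<2/3$ of its volume [9]. After $O(k\log(k/\varepsilon))$ calls, the remaining volume is therefore below $\varepsilon^k\operatorname{vol}K$. Let $\alpha^\star$ be an optimal safe vector. Some point of $(1-\varepsilon)\alpha^\star+\varepsilon K\subseteq K$ has then been removed. This can only have happened at a recorded centroid, whose total is thus at least $(1-\varepsilon)t(E)$.

**b)** The inequalities (1) have polynomial encoding length, and one solver call solves their separation problem. For such polytopes, polynomial-time separation implies polynomial-time linear optimization [8, Theorem 6.4.9]. □

In the fourth case, the bound of Theorem 1a) is close to the best that can be computed efficiently.

**Theorem 10.** *Let $\varepsilon>0$. For type $\prod$, computing a $k^{1-\varepsilon}$-approximation of $u_{\mathcal P}(E)$ is NP-hard. This holds already for the assignment problem of order $k$ with costs in $\{1,k,k^2\}$ and $E=S^\star$.*

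**Proof:** Let $G$ be a graph on $[k]$ without isolated vertices, and let $a(G)$ be its independence number. Put $c(i,i)=1$. For $i\ne j$, put $c(i,j)=k$ if $ij$ is an edge and $c(i,j)=k^2$ otherwise. The diagonal $E=S^\star$ is optimal. Write $y_i=1+\alpha_i$ for the new diagonal costs.

Let $A$ be an independent set, and put $y_i=k^2$ on $A$ and $y_i=1$ elsewhere. Every entry $(i,j)$ of the new cost matrix is at least $\sqrt{y_iy_j}$. Hence every assignment costs at least $\prod_iy_i$, and the change is safe.

Conversely, let $\alpha$ be safe. Comparing $S^\star$ with a transposition shows that $y_iy_j\le k^2$ for every edge $ij$. So all $y_i\le k^2$, and $\{i:y_i>k\}$ is independent. Altogether,

$$a(G)(k^2-1)\ \le\ u_{\mathcal P}(E)\ \le\ a(G)(k^2-1)+k(k-1)\ <\ (a(G)+1)(k^2-1).$$

A $k^{1-\varepsilon}$-approximation of $u_{\mathcal P}(E)$ thus yields a $2k^{1-\varepsilon}$-approximation of $a(G)$. By Zuckerman [18], approximating $a(G)$ within $k^{1-\delta}$ is NP-hard for every $\delta>0$. Isolated vertices can be counted separately, so the claim follows. □

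With solver calls as the measure, we get matching bounds without any complexity assumption. The lower bound hides a random set, a technique used for submodular problems by Svitkina and Fleischer [15], among others.

**Theorem 11.** *Consider set upper tolerances for type $\prod$.*

**a)** *For every $m\in[k]$, a $2\lceil k/m\rceil$-approximation can be computed with at most $2k\cdot32^m$ solver calls.*

**b)** *Let $k\ge72$. Suppose that an algorithm makes at most $q\ge1$ solver calls and, for every instance and solver, returns a $\gamma$-approximation with probability at least $2/3$. Then*
$$\gamma\ge\frac{k}{16\lceil\log_3(9q)\rceil}.$$

*Consequently, for $k^2\le q\le2^k$ the best possible ratio is $\Theta(k/\log q)$.*

**Proof:**

**a)** Split $E$ into $\lceil k/m\rceil$ groups of size at most $m$. The restriction of a safe vector to a group is safe. So some group $E'$ has $u_{\mathcal P}(E')\ge u_{\mathcal P}(E)/\lceil k/m\rceil$, and it suffices to approximate each group within a factor of 2.

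Let $U$ be the largest single tolerance in a group $E'$. We may assume $U>0$. By Theorem 1a), one of the at most $m$ numbers $V=2^jU$, $0\le j\le\log_2m$, satisfies $V\le u_{\mathcal P}(E')<2V$.

For each of these numbers, test all vectors on $E'$ whose entries are nonnegative multiples of $V/(2m)$ and whose total is at most $2V$. There are at most $\binom{5m}{m}\le32^m$ of them, and each test is one call. For the right $V$, rounding an optimal vector down to this grid keeps it safe and loses at most $V/2$. The total number of calls is at most $\lceil k/m\rceil\, m\,32^m\le2k\cdot32^m$.

**b)** Put $h=\lceil\log_3(9q)\rceil$ and $b=k^2$. The ground set is $E\cup\{z_1,\dots,z_{2k}\}$, with $c(e_i)=1$ and $c(z_j)=b^j$. For $\emptyset\ne F\subseteq[k]$ and $j\in[2k]$, let

$$S_{F,j}=\{e_i:i\notin F\}\cup\{z_j\}.$$

For $R\subseteq[k]$, let $D_R$ consist of $S^\star=E$ and all $S_{F,j}$ with

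$$j\ge|F|+\min\{|F|,h\}\qquad\text{and}\qquad j\ge2|F\cap R|.$$

Then $D_R\subseteq D_\emptyset$. All these instances have the same single tolerances $b^2-1$, because $j\ge2$ always holds and $S_{\{i\},2}\in D_R$. With $y_i=1+\alpha_i$, a vector is safe for $D_R$ if and only if $\prod_{i\in F}y_i\le b^j$ for all $S_{F,j}\in D_R$.

*The set tolerances.* For $D_R$, the choice $y_i=b^2$ on $R$ and $y_i=1$ elsewhere is safe. Hence

$$u_{\mathcal P}(E)\ge|R|(b^2-1)\qquad\text{for }D_R.\tag{4}$$

For $D_\emptyset$, take a safe vector and let $F=\{i:y_i>b^{3/2}\}$. If $F\ne\emptyset$, then the inequality for $S_{F,j}$ with the least admissible $j$ gives $3|F|/2<|F|+h$. So $|F|\le2h-1$. As $k(b^{3/2}-1)\le b^2-1$, we get

$$u_{\mathcal P}(E)\le2h(b^2-1)\qquad\text{for }D_\emptyset.\tag{5}$$

*Hiding $R$.* Put each index into $R$ independently with probability $1/4$. A fixed $S_{F,j}\in D_\emptyset$ can be missing from $D_R$ only if $|F|>h$ and $2|F\cap R|-|F|>h$. Now

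$$\mathbb E\big[3^{\,2|F\cap R|-|F|}\big]=\Big(\tfrac14\cdot3+\tfrac34\cdot\tfrac13\Big)^{|F|}=1.$$

By Markov's inequality, $S_{F,j}$ is missing with probability at most $3^{-h}$.

Let all solvers break ties by one fixed order of $D_\emptyset$. If an answer for $D_\emptyset$ lies in $D_R$, then it is also the answer for $D_R$. Run the algorithm on $D_\emptyset$ and on $D_R$ with the same random bits. The first run is independent of $R$, so the two runs differ with probability at most $q3^{-h}\le1/9$. By Chernoff's bound, $|R|<k/8$ has probability at most $\exp(-k/32)<1/9$. Each run fails with probability at most $1/3$.

These four probabilities sum to less than 1. Hence, for some $R$ with $|R|\ge k/8$, one number is a $\gamma$-approximation for both $D_\emptyset$ and $D_R$. Now (4) and (5) give $\gamma\ge k/(16h)$.

For the final statement, let $k\ge72$ and apply a) with $m=\lfloor\log_{32}(q/(2k))\rfloor$. Then $1\le m\le k$ and $m=\Theta(\log q)$. □

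## 8. Conclusions and Future Work

For sum and product cost functions, we have replaced the bounds of [11] by the best possible bounds in terms of the single tolerances and the exchange number. Each lower bound comes with an explicit safe distribution of the cost change. Among problems whose solutions have equal size, set tolerances are always sums of single tolerances exactly for matroids. Set upper tolerances for product cost functions stand apart from the other cases: they are hard to approximate even for assignments.

The following questions remain open:

- What is the exact value of $\kappa$ in Theorem 6b) for a given family $D$?
- Is the number of solver calls in Theorem 9a) optimal?
- Is there a combinatorial formula like that of Theorem 8 for perfect matchings in general graphs?

## References

[1] Ahuja, R.K., Orlin, J.B.: Inverse Optimization. Oper. Res. 49(5) (2001) 771-783.

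[2] Bradley, S.P., Hax, A.C., Magnanti, T.L.: Applied Mathematical Programming. Addison-Wesley, Reading (1977).

[3] Brualdi, R.A.: Comments on Bases in Dependence Structures. Bull. Austral. Math. Soc. 1 (1969) 161-167.

[4] Chakravarti, N., Wagelmans, A.P.M.: Calculation of Stability Radii for Combinatorial Optimization Problems. Oper. Res. Lett. 23 (1998) 1-7.

[5] Fampa, M., Lee, J.: On the 100% Rule of Linear Programming. arXiv:2610.12665 (2026).

[6] Gelfand, I.M., Goresky, R.M., MacPherson, R.D., Serganova, V.V.: Combinatorial Geometries, Convex Polyhedra, and Schubert Cells. Adv. Math. 63 (1987) 301-316.

[7] Goldengorin, B., Jäger, G., Molitor, P.: Tolerances Applied in Combinatorial Optimization. J. Comput. Sci. 2(9) (2006) 716-734.

[8] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988).

[9] Grünbaum, B.: Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes. Pacific J. Math. 10 (1960) 1257-1261.

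[10] Jäger, G., Panasenko, D.: Algorithms for Computing Set Tolerances: Theory, Computational Analysis and Applications. arXiv:2605.10542 (2026).

[11] Jäger, G., Turkensteen, M.: Extending Single Tolerances to Set Tolerances. Discrete Appl. Math. 247 (2018) 197-215.

[12] Jäger, G., Turkensteen, M.: Assessing the Effect of Multiple Cost Changes Using Reverse Set Tolerances. Discrete Appl. Math. 354 (2024) 279-300.

[13] Jäger, G., Turkensteen, M.: Extending the Definition of Single and Set Tolerances. arXiv:2402.14542 (2024).

[14] Libura, M.: Sensitivity Analysis for Minimum Hamiltonian Path and Traveling Salesman Problems. Discrete Appl. Math. 30(2-3) (1991) 197-211.

[15] Svitkina, Z., Fleischer, L.: Submodular Approximation: Sampling-Based Algorithms and Lower Bounds. SIAM J. Comput. 40(6) (2011) 1715-1737.

[16] Tarjan, R.E.: Sensitivity Analysis of Minimum Spanning Trees and Shortest Path Trees. Inform. Process. Lett. 14(1) (1982) 30-33.

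[17] Volgenant, A.: An Addendum on Sensitivity Analysis of the Optimal Assignment. European J. Oper. Res. 169(1) (2006) 338-339.

[18] Zuckerman, D.: Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. Theory Comput. 3 (2007) 103-128.
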